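# Sample Complexity Bounds for Active Ranking from Barely Reliable Multi-wise Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

We study active ranking of $n$ items from $m$-wise comparisons that are correct with probability only $\frac12+\Delta$. Existing algorithms handle a small $\Delta$ by majority votes, which multiplies their sample complexity by $\Delta^{-2}$. We ask how many times this price has to be paid. Let $\Lambda=\Delta^{-2}\log\frac1\delta$, the order of the cost of ranking two items with confidence $1-\delta$. For every fixed $m\ge3$, we obtain tight bounds for both ranking problems and both feedback models of Ren, Liu, and Shroff (2021). Top-$k$ selection costs $\Theta(n\log\frac k\delta+k\Lambda)$ under winner feedback and $\Theta(n\log\frac k\delta+\Lambda)$ under full-ranking feedback, whereas pairwise comparisons need $\Omega(n\Lambda)$. Full ranking costs $\Theta(n\log\frac n\delta+\Lambda)$ under full-ranking feedback with $m\ge4$, and $\Theta(n\Delta^{-2}\log\frac n\delta)$ in all other cases. Thus, one extra item per comparison can save a factor of $n\log n$. As $\Delta\to0$, four-wise comparisons rank $n$ items as cheaply as two items, including the leading constant.

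## 1 Introduction

### 1.1 Background and motivation

In active ranking, a learner recovers a hidden order by adaptively choosing sets of items to be compared. An $m$-wise comparison reports either the best item of the set (*winner feedback*) or the order of the whole set (*full-ranking feedback*). Ren, Liu, and Shroff [13] studied such comparisons without a parametric model, assuming only that each result is correct with probability $q>\frac12$. They worked with $q=\frac23$, where the gain over pairwise comparisons is bounded by a function of $m$. For $q=\frac12+\Delta$, they replace each comparison by a majority vote over $\Theta(\Delta^{-2})$ repetitions.

For pairs, the factor $\Delta^{-2}$ is unavoidable, because each comparison is nearly a fair coin. A comparison with three or more possible results behaves differently. However small $\Delta$ is, a few repetitions rule out all but two results. Only the choice between the last two is expensive. This suggests the following question.

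*Do these two-way ambiguities accumulate, or can the learner tie them together and resolve only a few?*

We find that the answer depends sharply on the problem, on the feedback, and on whether $m$ is 2, 3, or at least 4.

### 1.2 Problem formulation

An *instance* consists of a ranking $\succ$ of $[n]=\{1,\dots,n\}$ and, for each set $S$ with $2\le|S|\le m$, a distribution $\nu_S$ on the possible results of comparing $S$. The correct result has probability at least $q=\frac12+\Delta$, and the remaining mass is placed arbitrarily. Each comparison of $S$ is an independent draw from $\nu_S$. The learner knows $\Delta$ but not the instance.

*Top-$k$ selection* asks for the set of the best $k$ items, and *full ranking* asks for $\succ$. An algorithm is *$\delta$-correct* if it succeeds with probability at least $1-\delta$ on every instance. Its sample complexity is its worst-case expected number of comparisons.

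Throughout, $2\le m\le n$, $1\le k\le\frac n2$, $0<\Delta\le\frac16$, and $0<\delta\le\frac14$. Logarithms are natural. We write
$$\Lambda=\frac{1}{\Delta^2}\log\frac1\delta,\qquad f(x)=(1-2x)\log\frac{1-x}{x},\qquad d=f(\tfrac12-\Delta).$$
Then $d\le12\Delta^2$, so $f(\delta)/d=\Omega(\Lambda)$. Also, $d\sim8\Delta^2$ as $\Delta\to0$.

### 1.3 Main results

Table 1 summarizes the results for fixed $m$. The theorems give the dependence on $m$ explicitly, with absolute constants. All proofs are in the supplementary material.

**Table 1:** Sample complexity for fixed $m$. The column $m=2$ is classical.

| Problem | Feedback | $m=2$ | $m=3$ | $m\ge4$ |
|---|---|---|---|---|
| Top-$k$ | Winner | $\Omega(n\Lambda)$ | $\Theta(n\log\frac k\delta+k\Lambda)$ | $\Theta(n\log\frac k\delta+k\Lambda)$ |
| Top-$k$ | Full-ranking | $\Omega(n\Lambda)$ | $\Theta(n\log\frac k\delta+\Lambda)$ | $\Theta(n\log\frac k\delta+\Lambda)$ |
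| Full ranking | Winner | $\Theta(\frac n{\Delta^2}\log\frac n\delta)$ | $\Theta(\frac n{\Delta^2}\log\frac n\delta)$ | $\Theta(\frac n{\Delta^2}\log\frac n\delta)$ |
| Full ranking | Full-ranking | $\Theta(\frac n{\Delta^2}\log\frac n\delta)$ | $\Theta(\frac n{\Delta^2}\log\frac n\delta)$ | $\Theta(n\log\frac n\delta+\Lambda)$ |

Every term involving $\Delta$ is tight uniformly in $m$, and its lower bound uses instances that are correct with probability exactly $q$. The lower bounds for the other terms come from [13].

## 2 Related works

Feige et al. [3] settled pairwise selection and sorting for constant $\Delta$. Gu and Xu [7] found the leading constant for pairwise noisy sorting, which is of order $\Delta^{-2}$. Under the multinomial logit model, larger comparisons do not improve the order of the sample complexity of full ranking [12].

The closest work is [13]. For $q=\frac23$, it proves the following lower bounds:

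- $\Omega(k+\frac nm\log\frac k\delta)$ for top-$k$ selection from winner feedback (Proposition 3 there);
- $\Omega(\frac nm\log_m\frac k\delta)$ for top-$k$ selection from full-ranking feedback (Proposition 9);
- $\Omega(\frac nm\log_m\frac n\delta)$ for full ranking from full-ranking feedback (Corollary 13).

These apply here because $\Delta\le\frac16$. All noisy upper bounds of [13] are multiplied by $\Delta^{-2}$ for general $q$. We know of no earlier bound in this model in which that cost is additive.

Several of our tools have precedents. Mao and Wu [10] separate a mixture of two permutations by including in each query a *signature*, that is, a pair on which the permutations disagree. Their insertion algorithms make $O(n^2)$ queries to an exact oracle for the mixture. We use the same device, although our wrong results need not come from any permutation. A similar bound on the number of surviving branches underlies Beigel's nonspeedup theorem [1]. Meister and Valiant [11] use reports on tuples of Boolean variables, together with a few verified values, to recover most of the variables.

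We also use sequential tests [15] with unequal thresholds, as in [6], sampling for selection [4], and multiplicative weights [5]. Penalty weights for searching with lies go back to Berlekamp [2], and list decoding with feedback is studied in [14]. The main new ingredients are Lemmas 4, 10, and 12.

## 3 Top-$k$ selection from winner feedback

**Lower bound.** If every wrong result is the runner-up, then each of the best $k$ items needs its own expensive test.

**Proposition 1.** *For every $m$, any $\delta$-correct algorithm for top-$k$ selection from winner feedback has sample complexity at least $kf(\delta)/d=\Omega(k\Lambda)$. For $m=2$, it has sample complexity at least $(n-k)f(\delta)/d=\Omega(n\Lambda)$.*

**Upper bound.** Our algorithms depend on $\Delta$ only through the following standard test, where $\alpha,\beta\in(0,\frac12]$.

**Algorithm 1** Duel$(x,z,\alpha,\beta)$

1. Set $a=\lceil\frac1{4\Delta}\log\frac1\alpha\rceil$ and $b=\lceil\frac1{4\Delta}\log\frac1\beta\rceil$.
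2. Compare $\{x,z\}$ until the wins of $x$ minus the wins of $z$ equal $a$ or $-b$.
3. Return "above" in the first case and "below" in the second.

**Lemma 2.** *If $x\succ z$, Duel errs with probability at most $\beta$ and has expected cost $O(\Delta^{-2}\log\frac1\alpha)$. If $z\succ x$, it errs with probability at most $\alpha$ and has expected cost $O(\Delta^{-2}\log\frac1\beta)$.*

We first discard most items without any duel. In a random triple from a large set, a top item is returned about half of the time or more, whereas an average item is returned a third of the time.

**Algorithm 2** Prune$(k,\delta)$

Start with $A=[n]$. For $t=1,2,\dots$, while $|A|>200k$:

1. Set $h=\min\{m,\lfloor|A|/(50k)\rfloor\}$ and $r=\lceil400\log(2^tk/\delta)\rceil$.
2. Repeat $r$ times: randomly shuffle $A$, cut it into $\lceil|A|/h\rceil$ groups of size at most $h$, and compare each group. A singleton wins for free.
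3. Keep in $A$ only the items that won at least $0.45r$ times.

**Lemma 3.** *For $m\ge3$, Prune uses $O((\frac nm+k)\log\frac k\delta)$ comparisons and leaves at most $200k$ items. With probability at least $1-\delta$, they include the top $k$.*

Next, we split $N$ items around a pivot $z$. Dueling each of them with error $\eta/N$ would cost $N\Delta^{-2}\log\frac N\eta$. To separate $\log N$ from $\Delta^{-2}$, we use items $y$ known to be below $z$ as opponents. If $x\succ z$, then $x$ is returned from $\{x,y,z\}$ with probability at least $\frac12$. If $x$ and $y$ are drawn independently from one distribution on the items below $z$, symmetry makes this probability at most $\frac14$. We keep reweighting that distribution toward the items that still look as if they were above $z$.

**Algorithm 3** Weighted-Split$(A,z,\eta)$, where $z\notin A$ and $N=|A|$

1. Set $\epsilon=\eta/200$, $\tau=\sqrt{\epsilon/N}$, and $w_x=1$ for all $x\in A$.
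2. Perform $N$ *trials*. In each, pick $y\in A$ uniformly, and with probability $w_y$ run Duel$(y,z,\frac12,\epsilon/N^2)$. If it returns "below", perform a *sweep*:
   - For each $x\in A\setminus\{y\}$, compare $\{x,y,z\}$ once. Set $w_x\leftarrow\min\{1,1.2w_x\}$ if $x$ is returned, and $w_x\leftarrow0.9w_x$ otherwise.
   - Set $w_y\leftarrow0.9w_y$.
3. Label each $x$ with $w_x\le\tau$ as "below". Label each other $x$ by Duel$(x,z,\epsilon w_x,\epsilon/N)$.

**Lemma 4.** *For $\eta\le\frac14$, Weighted-Split labels all items correctly with probability at least $1-\eta$. Its expected cost is $O(N\log N+N\Delta^{-2}\log\frac1\eta)$.*

A constant number of splits suffices for selection, by the method of Floyd and Rivest [4].

**Lemma 5.** *Let $|A|=N\ge k$. Suppose that each of the following tasks can be solved with error probability $\eta$ at expected cost at most $K(\eta)$:*

*(i) given $C\subseteq A$ and $z\in C$, find the items of $C$ above $z$;*

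*(ii) given $j$ and $C\subseteq A$ with $|C|\le\lceil N^{1/3}\rceil$, find the top $j$ items of $C$.*

*Then the top $k$ items of $A$ can be found with error probability $\delta$ at expected cost $O(K(c_0\delta))$, where $c_0>0$ is an absolute constant.*

**Theorem 6.** *For $m\ge3$, top-$k$ selection from winner feedback has a $\delta$-correct algorithm with sample complexity*
$$O\Big(\Big(\frac nm+k\Big)\log\frac k\delta+k\Lambda\Big).$$

By Proposition 1 and [13], this is optimal whenever $m=O(n/k)$, and also whenever $\Delta^{-2}\ge\log k$.

## 4 Full ranking from winner feedback

Here the ambiguities do accumulate. Swapping disjoint pairs of adjacent items hides $\lfloor n/2\rfloor$ bits, and a winner depends on at most one of them. The same is true of the order of a triple. This family was used for $q=\frac23$ in [13, Theorem 7].

**Theorem 7.** *The optimal sample complexity of full ranking is $\Theta(\frac n{\Delta^2}\log\frac n\delta)$ under winner feedback for every $m$, and under full-ranking feedback for $m\le3$.*

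## 5 Top-$k$ selection from full-ranking feedback

**Lower bound.** One expensive decision is always necessary.

**Proposition 8.** *For every $m$ and either feedback model, any $\delta$-correct algorithm for top-$k$ selection or full ranking has sample complexity at least $f(\delta)/d=\Omega(\Lambda)$.*

**Upper bound.** We replace the majority vote by a subroutine that may return two results.

**Algorithm 4** Short-List$(S,\epsilon)$ (SL)

1. Compare $S$ a total of $r=\lceil18\log\frac1\epsilon\rceil$ times.
2. Return every result that occurs more than $r/3$ times.

SL returns at most two results. By Hoeffding's inequality [8], it misses the correct one with probability at most $e^{-r/18}\le\epsilon$. Signatures keep the combined list from growing over many calls.

**Lemma 9.** *Let $e_1,\dots,e_r$ be pairs of items, any two of which together contain at most $m$ items, and let $\epsilon\le\frac14$. With $O(r\log\frac r\epsilon)$ comparisons, one can produce at most two joint orientations of these pairs that include the correct one with probability at least $1-\epsilon$.*

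Pairs that share a pivot satisfy the hypothesis already for $m=3$. Hence a split needs only one duel. The next lemma gives the same conclusion for selection from a small set, even though triples may leave exponentially many full rankings possible.

**Lemma 10.** *Let $\mathcal F$ be a family of rankings of a set that induces at most two orders on every triple. For each $j$, the members of $\mathcal F$ have at most two distinct top-$j$ sets.*

**Theorem 11.** *For $m\ge3$, top-$k$ selection from full-ranking feedback has a $\delta$-correct algorithm with sample complexity*
$$O\Big(\frac nm\log\frac{\min\{k,n/m\}}\delta+\Lambda\Big).$$

## 6 Full ranking from full-ranking feedback

**Lower bound.** Theorem 7 covers $m\le3$. For $m\ge4$, Proposition 8 and [13] give $\Omega(\frac nm\log_m\frac n\delta+\Lambda)$.

**Upper bound.** Let $m\ge4$. We can apply Lemma 9 to all pairs of a set of at most 17 items and discard intransitive orientations. This extends SL to sets of size at most $\max\{m,17\}$, still at cost $O(\log\frac1\epsilon)$. We use this extension below.

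We insert items while keeping two candidate rankings. Making every step of every insertion reliable would cost an extra logarithm. We therefore need a search that tolerates both ambiguous and wrong results, which we describe as a game.

Let $G$ be a linearly ordered set. In each round, the learner divides $G$ into at most 17 intervals, called *cells*. An opponent spares at most two cells, and every element of the other cells receives one penalty.

**Lemma 12.** *The learner has a strategy such that, after any $R\ge40\log|G|$ rounds, at most two elements have at most $R/10$ penalties.*

A ranking of $i$ items has $i+1$ *gaps* into which a new item can fall. Cells of gaps are separated by *pivots*, one ranked item between each two consecutive cells. An order $\rho$ of a new item $x$ and the pivots *names* the $(j+1)$-th cell if it places exactly $j$ of these pivots above $x$.

**Algorithm 5** Two-List-Sort$(\delta)$

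Set $b=\max\{1,\lfloor m/17\rfloor\}$, $J=\lceil n/b\rceil$, $\epsilon=\delta/(3J)$, and $R=\lceil200\log\frac1\epsilon\rceil$. Divide $[n]$ into $J$ batches of size at most $b$. Let $\mathcal L$ contain only the empty ranking. For each batch $X$:

1. For each $\sigma\in\mathcal L$:
   - **(a)** Divide the gaps of $\sigma$ into at most $b$ cells of at most $J$ gaps each. Call SL with error $\epsilon$ on $X$ and the pivots. For $x\in X$, let $G_x$ be the union of the cells named for $x$.
   - **(b)** Play $R$ rounds of the game on all the sets $G_x$ simultaneously. In each round, make one call of SL with error $\frac1{20}$ on $X$ and all current pivots. For each $x$, spare the cells named for $x$.
   - **(c)** Let $H_x^\sigma$ be the set of gaps in $G_x$ with at most $R/10$ penalties.
2. If $|\mathcal L|=2$, let $c$ be a pair on which its members disagree. Otherwise, let $c=\emptyset$. Call SL with error $\epsilon$ on the union of $X$, $c$, and the endpoints of all gaps in all the sets $H_x^\sigma$.
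3. For each returned order $\rho$, take the $\sigma\in\mathcal L$ that agrees with $\rho$ on $c$. Insert each $x$ into the first gap of $H_x^\sigma$ whose endpoints enclose $x$ in $\rho$, and discard $\rho$ if there is none. Order items in the same gap by $\rho$. The resulting rankings form the new $\mathcal L$.

**Theorem 13.** *For $m\ge4$, Two-List-Sort uses $O(\frac nm\log\frac n{m\delta})$ comparisons. It ends with at most two rankings, which include the true one with probability at least $1-\delta$. This holds even for $\Delta=0$. For $\Delta>0$, adding one duel gives a $\delta$-correct full ranking algorithm with sample complexity*
$$O\Big(\frac nm\log\frac n{m\delta}+\Lambda\Big).$$

The first term is the upper bound of [13] for $q=\frac23$. For fixed $m$ and $\delta$, that bound thus remains valid for $\Delta$ as small as $(n\log n)^{-1/2}$. Below this scale, the number of items ceases to matter.

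**Corollary 14.** *Fix $\delta$. Let $\Delta\to0$, and let $n\ge m\ge4$ vary so that $\Delta^2\frac nm\log\frac{2n}m\to0$. The optimal sample complexity of full ranking from full-ranking feedback is*
$$(1+o(1))\,\frac{1-2\delta}{8\Delta^2}\log\frac{1-\delta}\delta.$$
*The same formula gives the optimal sample complexity of ranking two items.*

## 7 Conclusion

We determined how often the $\Delta^{-2}$ price of unreliable comparisons must be paid. With $m\ge3$, top-$k$ selection pays it $\Theta(k)$ times under winner feedback and $\Theta(1)$ times under full-ranking feedback. Full ranking pays it once if the order of four items can be requested, and on every step of an optimal pairwise algorithm otherwise.

The bounds are tight for every fixed $m\ge3$. When $m$ grows, we leave gaps only in the terms without $\Delta$: at most an additive $k\log k$ in Theorem 6, and at most a factor $\log m$ in Theorems 11 and 13. Apart from Corollary 14, we have not optimized constants.

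# Supplementary Material

## A Proofs

Sets of size at most one are ranked for free. If an earlier error leaves a routine with no candidate or too few items, it returns an arbitrary answer.

For distinct results $u,v$, let $[u,v]$ be the distribution with mass $q$ on $u$ and $1-q$ on $v$. Then $\mathrm{KL}([u,v],[v,u])=d$. We use the following consequence of [9, Lemma 1]. If instances $\nu,\nu'$ have different correct outputs, and a $\delta$-correct algorithm compares the set $S$ a total of $N_S$ times, then
$$\sum_S\mathbb E_\nu[N_S]\,\mathrm{KL}(\nu_S,\nu'_S)\ge f(\delta).\tag{1}$$

### A.1 Proof of Proposition 1

Take the ranking $1\succ\dots\succ n$, and let $\nu_S=[u,v]$, where $u$ and $v$ are the best and second best items of $S$.

For $i\le k$, move $i$ to the bottom. This changes the top-$k$ set. It changes the winner of $S$ only when $\min S=i$, and the new winner is then $v$. Replacing $[u,v]$ by $[v,u]$ on exactly these sets gives a valid instance. By (1),
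$$d\sum_{S:\min S=i}\mathbb E_\nu[N_S]\ge f(\delta).$$
These families of sets are disjoint for different $i$, so summing over $i$ gives the first bound.

For $m=2$, move an item $j>k$ to the top instead. This changes only the pairs with $\max S=j$. Summing over $j$ gives the second bound. □

### A.2 Proof of Lemma 2

Suppose $x\succ z$. The score is a random walk that steps up with probability at least $q$. It ever reaches $-b$ with probability at most $(\frac{1-q}q)^b\le e^{-4\Delta b}\le\beta$. Its drift is at least $2\Delta$ and its final value is at most $a$. By Wald's identity, its expected duration is at most $a/(2\Delta)$. The other case is symmetric. □

### A.3 Proof of Lemma 3

Let $N_t,h_t,r_t$ be the values of $|A|,h,r$ in stage $t$, and let $g_t=\lceil N_t/h_t\rceil$.

**Correctness.** A surviving top-$k$ item shares its group with a better item with probability at most $kh_t/N_t\le0.02$. It therefore wins each repetition independently with probability at least $0.49$. By Hoeffding's inequality, it is discarded with probability at most $\exp(-2\cdot0.04^2r_t)\le\delta/(2^tk)$. A union bound over these items and the stages gives total error at most $\delta$.

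**Sample complexity.** We have $h_t\ge3$ and $N_t/h_t\ge50$, so $g_t\le1.02N_t/h_t$. There are $g_tr_t$ wins in the stage, and hence
$$N_{t+1}\le g_t/0.45\le0.76N_t.$$

If $h_t=m$, this gives $g_t=O(0.76^t\,n/m)$. If $h_t<m$, then $h_t\ge N_t/(62.5k)$. Thus $g_t\le64k$ and $N_{t+1}\le200k$, so this is the last stage. If moreover $t\ge2$, then $h_{t-1}=m$, so $k\le N_{t-1}/(50m)$ and again $g_t=O(0.76^t\,n/m)$.

Since $r_t=O(t+\log\frac k\delta)$, we conclude that $\sum_tg_tr_t=O((\frac nm+k)\log\frac k\delta)$. □

### A.4 Proof of Lemma 4

Let $U$ and $B$ be the items of $A$ above and below $z$. We first analyze an *ideal* process, which skips every sweep with $y\in U$. By Lemma 2, the real and ideal processes can be coupled so that they diverge with probability at most $N\cdot\epsilon/N^2=\epsilon/N$.

**Step 1: the total weight of $B$ becomes constant.** For $y\in B$, let $a_y\in[\frac12,1]$ be the probability that the duel in a trial returns "below". Let $\Phi_t=\sum_{x\in B}a_xw_x$ after $t$ trials.

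Let $p(x,y)$ be the probability that comparing $\{x,y,z\}$ returns $x$, with $p(y,y)=0$. For distinct $x,y\in B$, the correct winner is $z$. Both $p(x,y)$ and $p(y,x)$ refer to the same distribution $\nu_{\{x,y,z\}}$, so $p(x,y)+p(y,x)\le\frac12$.

A trial makes a sweep with $y\in B$ with probability $a_yw_y/N$. That sweep changes $w_x$ by at most $w_x(0.3p(x,y)-0.1)$ in expectation. Symmetrizing in $x$ and $y$ gives
$$\mathbb E[\Phi_{t+1}-\Phi_t\mid\text{past}]\le\frac1N\sum_{x,y\in B}a_xw_x\,a_yw_y\,\big(0.3p(x,y)-0.1\big)\le-\frac{\Phi_t^2}{40N}.$$

Let $\phi_t=\mathbb E\Phi_t$. Jensen's inequality gives $\phi_{t+1}\le\phi_t-\phi_t^2/(40N)$. If $B\ne\emptyset$, this implies $1/\phi_{t+1}\ge1/\phi_t+1/(40N)$. Since $\phi_0\le N$, after $t$ trials we have
$$\mathbb E\sum_{x\in B}w_x\le2\phi_t\le\frac{80N}{t+40}.\tag{2}$$
This also holds when $B=\emptyset$.

**Step 2: the weights in $U$ stay large.** In the ideal process, the times and opponents of the sweeps do not depend on any comparison involving an item of $U$. Condition on these times and opponents.

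An item $x\in U$ is the correct winner of its triple in every sweep. It is therefore returned with probability at least $\frac12$, independently across sweeps. A sweep replaces $w_x^{-2}$ by at most $1+\xi^{-2}w_x^{-2}$, where $\xi\in\{1.2,0.9\}$ is the multiplier, and
$$\mathbb E\xi^{-2}\le\tfrac12(1.2^{-2}+0.9^{-2})<\tfrac{29}{30}.$$
By induction on the sweeps, the final weights satisfy
$$\mathbb E\,w_x^{-2}\le30\qquad(x\in U).\tag{3}$$

**Correctness.** By (3), some item of $U$ ends with weight at most $\tau$ with probability at most $30N\tau^2=30\epsilon$. The final duels mislabel an item of $U$ with probability at most $\epsilon$. By (2), they mislabel an item of $B$ with probability at most $\epsilon\,\mathbb E\sum_{x\in B}w_x\le80\epsilon$. Including divergence, the total error is at most $112\epsilon\le\eta$.

**Sample complexity.** The ideal process has four sources of cost.

- The trial duels with $y\in U$ cost $O(N\Delta^{-2})$ in expectation.
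- By (2), the expected number of trial duels with $y\in B$ is at most $\sum_{t<N}\frac{80}{t+40}=O(\log(2N))$. Each costs $O(\Delta^{-2}\log\frac N\epsilon)$ in expectation, plus at most $N$ for a sweep.
- The final duel of $x\in U$ has expected cost $O(\Delta^{-2}\,\mathbb E\log\frac1{\epsilon w_x})$. This is $O(\Delta^{-2}\log\frac1\epsilon)$ by (3) and Jensen's inequality.
- By (2), the expected number of final duels in $B$ is at most $\min\{N,80\sqrt{N/\epsilon}\}$. Each has expected cost $O(\Delta^{-2}\log\frac N\epsilon)$.

For the last source, if $\epsilon\le N^{-1/2}$, then $\log\frac N\epsilon\le3\log\frac1\epsilon$. Otherwise, its total cost is $O(\Delta^{-2}N^{3/4}\log N)=O(N\Delta^{-2})$. Hence all four sources are within the claimed bound.

After a divergence, the expected remaining cost is $O(N^2+N\Delta^{-2}\log\frac N\epsilon)$ from any state, since all duel parameters are at least $\min\{\epsilon/N^2,\epsilon\tau\}$. Multiplied by the probability $\epsilon/N$, this is also within the bound. □

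### A.5 Proof of Lemma 5

Let $N_0\ge100$ be a sufficiently large absolute constant, and make all calls with error $\delta/N_0$. If $N<N_0$, solve task (i) at every item. Otherwise, let $s=\lceil N^{1/3}\rceil$ and repeat the following *attempt* until it gives an output.

Start with $(C,j)=(A,k)$. Perform at most seven rounds, stopping when $M=|C|\le s$. In each round:

1. Sample $s$ distinct items of $C$ uniformly. Set $i_-=\lfloor js/M-s^{2/3}\rfloor$ and $i_+=\lceil js/M+s^{2/3}\rceil$.
2. Find the items $z_-,z_+$ with these ranks in the sample, using at most four calls of (ii).
3. Split $C$ at both items by (i), obtaining their ranks $\ell_-,\ell_+$ in $C$. If $i_-<1$, omit $z_-$ and set $\ell_-=0$. If $i_+>s$, omit $z_+$ and set $\ell_+=M+1$.
4. Abandon the attempt if the answers are inconsistent or $\ell_-\le j<\ell_+$ fails. Otherwise, accept the top $\ell_-$ items of $C$, keep only those with ranks strictly between $\ell_-$ and $\ell_+$, and decrease $j$ by $\ell_-$.

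If $|C|\le s$ at the end, output the accepted items together with the top $j$ items of $C$, found by (ii). Otherwise, abandon the attempt.

An attempt makes at most 43 calls, so some call errs with probability at most $\delta/2$. If none errs, any output is correct.

Let $X_\ell$ be the number of sampled items among the top $\ell$ of $C$. Hoeffding's inequality for sampling without replacement shows that $|X_\ell-\ell s/M|<s^{2/3}$ for all $\ell$, except with probability $2N\exp(-2s^{1/3})\le\frac1{28}$. On this event, the item of sample rank $i$ has rank within less than $Ms^{-1/3}$ of $iM/s$. With correct calls, and also when a pivot is omitted, we obtain
$$j-3Ms^{-1/3}\le\ell_-\le j<\ell_+\le j+3Ms^{-1/3}.$$
The new set then has size at most $6Ms^{-1/3}\le MN^{-1/10}$. Seven such rounds leave at most $N^{3/10}\le s$ items.

Thus an attempt gives an output with probability at least $1-\frac14-\frac\delta2\ge\frac12$, and a wrong output with probability at most $\delta/2$. The expected number of attempts is at most two, and the overall error is at most $\delta$. □

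### A.6 Proof of Theorem 6

Run Prune with error $\delta/2$, leaving $N\le200k$ items. Apply Lemma 5 with error $\delta/2$. Task (i) is solved by Lemma 4. For task (ii), duel all pairs with both parameters equal to $\eta/s^2$, where $s=\lceil N^{1/3}\rceil$. This costs $O(s^2\Delta^{-2}\log\frac s\eta)=O(N\Delta^{-2}\log\frac1\eta)$. Hence $K(\eta)=O(k\log k+k\Delta^{-2}\log\frac1\eta)$, and adding the cost of Prune gives the theorem. □

### A.7 Proof of Theorem 7

**Lower bound.** For $n<6$, use Proposition 8. Otherwise, let $s=\lfloor n/2\rfloor\ge3$ and draw $\theta\in\{\pm1\}^s$ uniformly. Start from $1\succ\dots\succ n$, and swap $2i-1$ with $2i$ whenever $\theta_i=-1$.

The correct result on a set depends on at most one coordinate of $\theta$. Indeed, its winner can depend only on the first pair that it meets, and a triple contains at most one whole pair. If the correct result depends on $\theta_i$, write it as $u_{\theta_i}$ and use the distribution $[u_{\theta_i},u_{-\theta_i}]$. On every other set, use a fixed distribution with mass $q$ on the correct result.

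Each informative comparison now reveals a sign that equals one $\theta_i$ with probability $q$. Consider a $\delta$-correct algorithm with finite expected cost. When it stops, let $N_i$ and $Z_i$ be the number and the sum of the signs observed for $i$.

Given the transcript and the algorithm's random choices, the coordinates of $\theta$ are independent. The log-odds of $\theta_i$ are $\lambda Z_i$, where $\lambda=\log\frac q{1-q}$, so its less likely value has probability $p_i=1/(1+e^{\lambda|Z_i|})$. Optional stopping gives $\mathbb E[\theta_iZ_i]=2\Delta\,\mathbb EN_i$. Since $d=2\Delta\lambda$,
$$d\,\mathbb EN_i=\mathbb E[\lambda|Z_i|(1-2p_i)]=\mathbb Ef(p_i).$$

Let $\Sigma=\sum_ip_i$. The conditional success probability is at most $\prod_i(1-p_i)\le e^{-\Sigma}$, so $\mathbb E[1-e^{-\Sigma}]\le\delta$. By Markov's inequality, with probability at least $\frac12$ we have $\Sigma\le-\log(1-2\delta)\le3\delta$. The function $f$ is nonnegative, convex, and decreasing on $(0,\frac12]$. Therefore,
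$$d\sum_i\mathbb EN_i\ge s\,\mathbb Ef(\Sigma/s)\ge\frac s2f\Big(\frac{3\delta}s\Big)\ge\frac s4\log\frac s{4\delta}.$$
This proves the lower bound.

**Upper bound.** For $n<4$, duel all pairs. Otherwise, simulate a four-wise full-ranking comparison by six duels with error $\frac1{18}$ each, returning a fixed order if their verdicts are intransitive. The simulation is correct with probability at least $\frac23$ and has expected cost $O(\Delta^{-2})$. Apply Theorem 13 with $m=4$ and margin $\frac16$ to the simulated comparisons. (The proofs of Proposition 8 and Theorem 13 do not use Theorem 7.) □

### A.8 Proof of Proposition 8

Take two rankings that differ by swapping positions $k$ and $k+1$, with $k=1$ for full ranking. On a set where their correct results $u,v$ differ, use $[u,v]$ in the first instance and $[v,u]$ in the second. On every other set, use a common distribution with mass $q$ on the correct result. Every divergence in (1) is at most $d$, which proves the claim. □

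### A.9 Proof of Lemma 9

We maintain at most two orientations of $e_1,\dots,e_j$, starting with the empty one. If two are held, let $c$ be a pair on which they differ. If one is held, let $c=\emptyset$.

Call SL$(c\cup e_{j+1},\epsilon/r)$, which is allowed by the hypothesis. Each returned order agrees on $c$ with exactly one held orientation. Extend that orientation by the direction that this order gives to $e_{j+1}$. These extensions form the new list.

Each returned order produces one extension, so the list has size at most two. If no call misses its correct result, the correct orientation survives every step. This happens with probability at least $1-\epsilon$. □

### A.10 Proof of Lemma 10

Call a pair *contested* if members of $\mathcal F$ order it in both ways, and consider the graph formed by these pairs. Each contested pair divides $\mathcal F$ into two nonempty classes. Two contested pairs that share an item induce the same division, since otherwise their triple would show at least three orders. Hence all edges of a connected component induce the same division.

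Suppose that $\sigma_1,\sigma_2,\sigma_3\in\mathcal F$ have distinct top-$j$ sets $T_1,T_2,T_3$. For $a\ne b$, the sets $T_a\setminus T_b$ and $T_b\setminus T_a$ are nonempty. Every pair between them is contested and separates $\sigma_a$ from $\sigma_b$. In particular, the symmetric difference $D_{ab}=T_a\triangle T_b$ is connected.

An item in one of $D_{12},D_{13},D_{23}$ lies in exactly two of them. Thus two of these sets intersect, and the third is contained in their union. All three therefore lie in one component. The division of that component has only two classes, yet it separates every two of $\sigma_1,\sigma_2,\sigma_3$. This is a contradiction. □

### A.11 Proof of Theorem 11

The first item of a returned order provides winner feedback. We can therefore run Prune with error $\delta/2$, leaving $N\le200k$ items, and then apply Lemma 5 with error $\delta/2$.

For task (i), apply Lemma 9 with error $\eta/2$ to the pairs $\{z,x\}$. If two orientations remain, choose between them by one duel, with error $\eta/2$, on a pair where they differ.

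For task (ii), let $s=\lceil N^{1/3}\rceil$ and call SL on every triple of $C$ with error $\eta/(2s^3)$. Let $\mathcal F$ consist of the rankings of $C$ consistent with all these lists. It contains the true ranking with probability at least $1-\eta/2$. By Lemma 10, it gives at most two top-$j$ sets. If there are two, say $T$ and $T'$, duel an item of $T\setminus T'$ against an item of $T'\setminus T$ with error $\eta/2$. Output the set containing the winner.

Both tasks cost $O(N\log\frac N\eta+\Delta^{-2}\log\frac1\eta)$. The total is thus $O((\frac nm+k)\log\frac k\delta+\Lambda)$, which proves the theorem if $m=3$ or $k\le n/m$. In the remaining case, find the full ranking by Theorem 13. □

### A.12 Proof of Lemma 12

Assume $|G|\ge3$, since otherwise there is nothing to prove. Give an element $u$ with $\ell$ penalties the weight $w_u=2^{-\ell}$, and define
$$Z=\sum_{T\subseteq G,\ |T|=3}\ \prod_{u\in T}w_u.$$
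Draw a triple $T$ with probability proportional to its term in $Z$, and let $\mu_u=\mathbb P\{u\in T\}$. Then $\sum_u\mu_u=3$.

For $u\ne v$, let $E_i$ be the $i$-th elementary symmetric polynomial of the weights other than $w_u,w_v$. Newton's inequalities give
$$\mathbb P\{u,v\in T\}-\mu_u\mu_v=\frac{w_uw_v(E_1E_3-E_2^2)}{Z^2}\le0.\tag{4}$$

The learner chooses the cells as follows. For $j=1,\dots,8$, mark the first element at which the cumulative sum of $\mu$ reaches $j/3$. Each marked element forms a cell, and so does each maximal run of unmarked elements. There are at most 17 cells, and every run has $\mu$-mass at most $\frac13$.

By (4), two elements of $T$ share a cell with probability at most
$$\sum_{\text{runs }C}\frac{\mu(C)^2}2\le\frac12\cdot\frac13\cdot3=\frac12.$$
So triples that meet three different cells account for at least half of $Z$. Whichever two cells are spared, each such triple receives a penalty, and its term is at least halved. Each round therefore multiplies $Z$ by at most $\frac34$.

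If three elements each have at most $R/10$ penalties after $R$ rounds, then
$$2^{-0.3R}\le Z\le|G|^3(3/4)^R.$$
Since $\log\frac43-0.3\log2>0.079$, this forces $R<38\log|G|$, a contradiction. □

### A.13 Proof of Theorem 13

**List and query sizes.** We have $|G_x|\le2J$ and $R\ge40\log(2J)$. Lemma 12 thus gives $|H_x^\sigma|\le2$ for all results, even when $\sigma$ is wrong. Step 3 creates at most one ranking per returned order, so $|\mathcal L|\le2$ throughout.

The calls in Steps 1(a), 1(b), and 2 involve at most $2b$, $17b$, and $9b+2$ items, respectively. Each of these is at most $17b\le\max\{m,17\}$, so all calls are allowed.

**Correctness.** Suppose that $\mathcal L$ contains the true ranking $\sigma$ of the inserted items at the start of a batch. With probability at least $1-\epsilon$, Step 1(a) for $\sigma$ puts the true gap of every $x\in X$ into $G_x$.

Conditionally on the past, each call in Step 1(b) misses the correct order with probability at most $\frac1{20}$. By binomial domination and Hoeffding's inequality, more than $R/10$ calls do so with probability at most $e^{-R/200}\le\epsilon$. Every other call spares the true gaps of all items of $X$ at once. Hence, outside these two failure events, each $H_x^\sigma$ contains the true gap of $x$.

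With probability at least $1-\epsilon$, Step 2 returns the correct order $\rho$. This order selects $\sigma$, and the only gap of $\sigma$ whose endpoints enclose $x$ in $\rho$ is the true gap of $x$. Step 3 then constructs the true extended ranking. Over all batches, the error is at most $3J\epsilon=\delta$.

**Sample complexity.** A batch makes at most three calls with error $\epsilon$ and $2R$ calls with constant error, so it costs $O(\log\frac1\epsilon)$. Since $J=O(n/m)$, the total is $O(\frac nm\log\frac n{m\delta})$. So far, we have used only $q\ge\frac12$.

For the last claim, run Two-List-Sort$(\delta/2)$. If two rankings remain, duel a pair on which they differ with $\alpha=\beta=\delta/2$, and output the ranking that agrees with the verdict. □

### A.14 Proof of Corollary 14

Proposition 8 gives the lower bound $(1-o(1))f(\delta)/(8\Delta^2)$, including for $n=2$.

For the upper bound, fix $0<\delta'<\delta$ and run Two-List-Sort$(\delta-\delta')$, at cost $o(\Delta^{-2})$. For $n=2$, skip this step. Choose between the two rankings by a duel with $\alpha=\beta=\delta'/(1-\delta')$, whose thresholds are $\pm a$.

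Write the probability that this pair is compared correctly as $(1+\tanh\gamma)/2$, so that $\gamma\ge2\Delta$. By the gambler's ruin formulas, the duel has error probability
$$\frac1{1+e^{2a\gamma}}\le\frac1{1+1/\alpha}=\delta'$$
and expected duration $a\tanh(a\gamma)/\tanh\gamma$. The duration is nonincreasing in $\gamma$, because its logarithmic derivative is $2a/\sinh(2a\gamma)-2/\sinh(2\gamma)\le0$. It is therefore at most
$$\frac{a\tanh(2a\Delta)}{\tanh(2\Delta)}=(1+o(1))\frac{f(\delta')}{8\Delta^2}.$$
The total error is at most $\delta$. Letting $\delta'\uparrow\delta$ completes the proof. □
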